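# Random Forests Square the Error of Decision Trees in Large Scale Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequality of Klusowski and Tian charges a depth $K$ regression tree an approximation error of order $1/K$, and passes this error on to random forests. This paper asks whether the term is really a bias. When many binary predictors are noisy measurements of a few latent factors, we show that to first order it is entirely variance, and that averaging removes it. A CART tree grown with feature subsampling has risk $\Lambda/K+O(\log(K)/K^2)$, where $\Lambda$ is an explicit Fisher information constant that no other choice among the candidate variables can improve. A forest of $B$ such trees has risk of exact order $1/(BK)+1/K^2$. Hence $\log N$ trees attain risk of order $1/\log^2N$, while every single tree with at most $N$ leaves has risk at least of order $1/\log N$. The trees use the ordinary sample-based criterion, the regression function may contain interactions, and the dimension may grow sub-exponentially. The gain can disappear when a third of the variables are offered at each node.

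*Keywords:* CART; random forests; factor models; van Trees inequality; sequential design

## 1 Introduction

A decision tree of depth $K$ reads at most $K$ coordinates of the point it predicts, however many are available. Klusowski and Tian (2024) showed that CART (Breiman et al., 1984) spends this budget well. For any distribution of the predictors, it competes with any additive function $g$ up to a term $\|g\|_{\rm TV}^2/(K+3)$, where $\|g\|_{\rm TV}$ is the sum of the total variations of the components. With $K\asymp\log N$, the resulting rate is $1/\log N$.

For a random forest (Breiman, 2001) that offers $m$ of the $p$ variables at each node, their bound contains the same term multiplied by $p/m$. At face value, it says that a forest inherits the approximation error of its trees, and that $m$ should be proportional to $p$.

A small example suggests another reading. Let $z$ be uniform on $[0,1]$, let the predictors be infinitely many tosses of a coin with bias $z$, and let the regression function be their limiting average. A depth $K$ tree with exact leaf means predicts $(1+\text{number of heads seen})/(K+2)$, with risk $1/(6(K+2))$. The average of many trees that read different tosses tends to $(1+Kz)/(K+2)$, with risk $1/(3(K+2)^2)$. Almost all of the tree's error was noise in the coordinates it happened to read.

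In this example there is nothing to select. When the variables differ, CART chooses each one in the light of earlier answers, so its choices are correlated with the noise that should average out. The choices are also discontinuous in those answers, and they target a single function of several factors. We show that the squaring survives. Informally:

> *When many predictors are noisy measurements of a few factors, and feature subsampling makes the trees explore all of the factors, the risk of a random forest has the order of the square of the risk of its trees. No single tree with at most $N$ leaves attains this order.*

The proof shows that the greedy tree meets a Bayesian Cramér–Rao bound almost exactly. Near equality in that bound forces the error to be a sum of scores, and the scores of different trees cancel.

### 1.1 Prior art

**Greedy forests.** Scornet et al. (2015), Syrgkanis and Zampetakis (2020), Chi et al. (2022) and Klusowski and Tian (2024) prove consistency or rates for forests of CART trees. These results do not separate the rate of the forest from that of its trees. Mei et al. (2024) compare trees and forests through risk expansions for population CART, which are explicit for sparse linear models with independent predictors. Mei et al. (2026) view feature subsampling as sequential allocation over random opportunity sets, as we do, and show that CART need not be globally optimal. Mentch and Zhou (2020) interpret $m$ as a regularization parameter. Revelas et al. (2025) observe in simulations that correlated predictors favor forests over bagging.

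**Purely random forests.** The closest precedent is Arlot and Genuer (2014), who show for several data-independent partition schemes in fixed dimension that a forest has bias of smaller order than its trees. Mourtada et al. (2020) prove such a gain for Mondrian forests. There the gain comes from smoothing cell boundaries, and the comparison is with a tree from the same scheme. Here the splits are greedy and data-dependent, the gain comes from reading different variables, and the comparison is with all trees of feasible size.

### 1.2 Related work

A tree in a factor model is an adaptive test in the sense of psychometrics (Yan et al., 2004). First order optimality of greedy item selection is known in several forms; see Chang and Ying (2009), Kujala (2016), Li and Zhao (2024) and, for posterior variance minimization, arXiv:2502.06076. A first order result would not identify the order of the forest risk, so we need a second order analysis. Our lower bounds use the van Trees method (Gill and Levit, 1995). The link between optimal design and $\ell_1$ norms in Proposition 4.2 goes back to Elfving (1952); see also Sagnol and Pauwels (2019).

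### 1.3 Organization

Sections 2 and 3 describe the model and the algorithm. Section 4 treats single trees and Section 5 treats forests. Section 6 shows what can go wrong when $m$ is large, and Section 7 concludes. The proofs are in the supplementary material.

## 2 Statistical framework

We observe $N$ independent copies $\mathcal D$ of $(\mathbf x,y)\in\{0,1\}^p\times\mathbb R$. Let $g^*(\mathbf x)=\mathbb E(y\mid\mathbf x)$ and
$$\operatorname{Risk}(\hat g)=\mathbb E(\hat g(\mathbf x)-g^*(\mathbf x))^2,$$
where the expectation covers the data, any randomization, and an independent test point. The predictors depend on an unobserved vector $z$ in the closed unit ball $\mathcal Z\subset\mathbb R^r$.

**Assumption 1 (Factor model).** There are constants $\eta,L>0$ such that the following hold.

1. The density $\pi$ of $z$ is $C^1$ on $\mathbb R^r$ and vanishes outside $\mathcal Z$. The score $\varrho=\nabla\log\pi(z)$ has finite moments of all orders.
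2. Given $z$, the $x_j$ are independent Bernoulli variables with means $q_j(z)\in[\eta,1-\eta]$, and $\|q_j\|_{C^3(\mathcal Z)}\le L$.
3. We have $|y|\le L$, and there is a function $f$ with $\|f\|_{C^3(\mathcal Z)}\le L$, $\mathbb E|\nabla f(z)|^2\ge1/L$, and $\mathbb E(g^*(\mathbf x)-f(z))^2\le L/p$.

An additive model $g^*=\sum_j\beta_jx_j$ with $|\beta_j|=O(1/p)$ satisfies the last inequality with $f=\sum_j\beta_jq_j$. Smooth functions of finitely many such sums satisfy it too, so interactions are allowed.

Throughout, $\mathcal S$ is a uniformly random subset of $\{1,\dots,p\}$ of size $m$.

**Assumption 2 (Exploration).** There is $\kappa>0$ such that
$$\mathbb E_{\mathcal S}\min_{j\in\mathcal S}\,(q_j(\zeta)-q_j(\zeta'))^2\ge\kappa|\zeta-\zeta'|^2,\qquad\zeta,\zeta'\in\mathcal Z.$$

This assumption covers two main cases.

**Any number of factors, bounded $m$.** Suppose that the factors are identifiable, in the sense that
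$$\frac1p\sum_j(q_j(\zeta)-q_j(\zeta'))^2\ge\kappa_0|\zeta-\zeta'|^2.\tag{1}$$
The $q_j$ are uniformly Lipschitz, so a fixed fraction $\theta>0$ of the summands are at least $\kappa_0|\zeta-\zeta'|^2/2$. If $m\le\theta p/2$, Assumption 2 follows with $\kappa=(\kappa_0/2)(\theta/2)^m$. Condition (1) holds for the logistic factor model $q_j(z)=1/(1+e^{-\alpha_j^Tz-\gamma_j})$ with bounded coefficients, provided the smallest eigenvalue of $p^{-1}\sum_j\alpha_j\alpha_j^T$ is bounded away from zero. A fixed fraction of the variables may be pure noise.

**One factor, any $m$.** If $r=1$ and $|q_j'|\ge\sqrt\kappa$ for all $j$, the assumption holds for every $m$, including $m=\lfloor\sqrt p\rfloor$.

Positive constants $c,C$ depend only on $(r,\pi,\eta,L,\kappa)$ and may change between occurrences. Statements involving the depth $K$ are made for $K$ larger than such a constant.

## 3 CART methodology

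### 3.1 Greedy tree construction

We use the randomized trees of Klusowski and Tian (2024, Section 7). A tree is grown on a subsample of size $n\le N$, drawn without replacement. The choice $n=N$ is allowed. Each node $\mathrm t$ receives an independent copy of $\mathcal S$ and is split on a variable $j\in\mathcal S$ that maximizes
$$\mathcal{IG}(j,\mathrm t)=P_{\mathrm t_L}P_{\mathrm t_R}(\bar y_{\mathrm t_L}-\bar y_{\mathrm t_R})^2.$$
Here $P_{\mathrm t_L},P_{\mathrm t_R}$ are the sample proportions of the daughters within $\mathrm t$, and the bars denote sample means. Ties are broken by a fixed rule or by independent randomization.

At depth $K$, the output $\hat g(T_K)$ is the sample mean in the terminal node. A split with an empty daughter has gain zero, and an empty node inherits its parent's value. Stopping early at nodes with constant inputs or constant responses gives the same predictions.

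### 3.2 Growing the forest

Let $\Theta$ denote the randomization of one tree. The forest $\hat g_B$ is the average of $B$ trees grown from independent copies of $\Theta$. Our main results assume
$$\text{(a)}\ \ n\ge K^92^K\log(2p),\qquad\qquad\text{(b)}\ \ p\ge K^8m.\tag{2}$$
Condition (a) makes the estimation error negligible. Condition (b) makes different trees read different variables. We have not optimized the powers of $K$.

## 4 Main results

### 4.1 The risk of a greedy tree

Define
$$a_j(z)=\frac{\nabla q_j(z)}{\sqrt{q_j(z)(1-q_j(z))}},\qquad s_j=\frac{x_j-q_j(z)}{q_j(z)(1-q_j(z))}\nabla q_j(z).$$
Thus $s_j$ is the score of $x_j$ and $a_ja_j^T$ is its Fisher information. Set
$$\Psi(z,v)=\mathbb E_{\mathcal S}\max_{j\in\mathcal S}(v^Ta_j(z))^2,\qquad V_m(z)=\max_{v\in\mathbb R^r}\{2v^T\nabla f(z)-\Psi(z,v)\},\qquad\Lambda_m=\mathbb EV_m(z).$$

Call a depth $K$ tree *admissible* if each node is split on one of its candidate variables, by a rule that may use the data, the true distribution, and the candidate sets of that node and its ancestors. Its leaf values are arbitrary.

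**Theorem 4.1 (Risk of CART).** *Under Assumptions 1 and 2 and condition (2), we have $c\le\Lambda_m\le C$ and*
$$\frac{\Lambda_m}K-\frac C{K^2}\le\operatorname{Risk}(\hat g(T_K))\le\frac{\Lambda_m}K+\frac{C\log K}{K^2}.$$
*The lower bound holds for every admissible tree.*

The constant is a local version of the penalty in the oracle inequality.

**Proposition 4.2.** *Under Assumptions 1 and 2, $\widetilde V_m/2\le V_m\le\widetilde V_m$, where*
$$\widetilde V_m(z)=\min\Big\{\|\beta\|_1^2+\frac pm\|\beta\|_2^2:\ \sum_j\beta_ja_j(z)=\nabla f(z)\Big\}.$$

The constraint says that $\beta$ lists the standardized coefficients of an additive function whose conditional mean is tangent to $f$ at $z$. The tree pays for the cheapest such function at each point. The factor $p/m$ multiplies only the squared $\ell_2$ norm, which is small when many variables carry the same information.

### 4.2 A lower bound for all trees

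Deeper growth, pruning and global optimization cannot improve the order $1/\log N$.

**Theorem 4.3.** *Under Assumption 1, every decision tree $T$ with at most $M$ leaves, whatever its splitting variables and leaf values, satisfies*
$$\mathbb E_{\mathbf x}(T(\mathbf x)-g^*(\mathbf x))^2\ge\frac c{\log(2M)}-\frac Lp.$$

### 4.3 The error is a sum of scores

The next theorem answers the question in the introduction. Let $J$ be the set of variables on the path of the test point.

**Theorem 4.4 (Linear representation).** *Under Assumptions 1 and 2 and condition (2), there is a nonrandom function $u:\mathcal Z\to\mathbb R^r$ with $|u|\le C$ such that*
$$\hat g(T_K)(\mathbf x)-g^*(\mathbf x)=\frac1K\sum_{j\in J}u(z)^Ts_j+R,\qquad\mathbb ER^2\le\frac C{K^2}.$$

Given the tree and $z$, the sum has mean zero. So only $O(1/K^2)$ of the risk is squared bias given the factors.

We outline the proof. Let $\mathcal E_k$ be the population error after $k$ splits. Lemma B.2 uses the impurity gain to show that
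$$(k+1)^2\mathcal E_{k+1}-k^2\mathcal E_k\le\Lambda_m-\kappa\,\mathbb E|w_k-u(z)|^2+C/k,$$
where $w_k$ is $k$ times the within-node covariance of $z$ and $f(z)$. This plays the part of the impurity gain recursion of Klusowski and Tian, and summing it gives the upper bound in Theorem 4.1.

The negative term gives more. It controls the deficit $D_k$ in the van Trees inequality, and leads to
$$D_{k+1}\le(1-c/k)D_k+C/k.$$
The deficit therefore stays bounded, which yields Theorem 4.4. No assumption on ties between variables is needed.

## 5 Random forests

### 5.1 The risk of the forest

**Theorem 5.1.** *Under Assumptions 1 and 2 and condition (2), for every $B\ge1$,*
$$c\Big(\frac1{BK}+\frac1{K^2}\Big)\le\operatorname{Risk}(\hat g_B)\le C\Big(\frac1{BK}+\frac1{K^2}\Big).$$

### 5.2 Rates and optimality

Fix $\xi\in(0,1)$. Take $n=N$, $K=\lfloor(\xi/2)\log_2N\rfloor$, $N^\xi\le p\le\exp(N^{1-\xi})$ and $m\le\sqrt p$. Then (2) holds for large $N$, and Theorems 4.3 and 5.1 give the following separation.

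**Corollary 5.2.** *In this regime, under Assumptions 1 and 2, a forest with $B\ge\log N$ has risk of exact order $1/\log^2N$. Every tree with at most $N$ leaves has risk at least $c/\log N$. A single tree needs $N^{\Omega(\log N)}$ leaves to match the forest.*

Squaring is also the most that averaging leaf means can achieve.

**Proposition 5.3.** *Under Assumption 1, suppose that $p\ge C\log(2M)$. Let $F$ be a convex combination of trees, each with at most $M$ leaves and with leaf values equal to the conditional means of $g^*$. Then $\mathbb E_{\mathbf x}(F-g^*)^2\ge c/\log^2(2M)$.*

## 6 Large values of mtry

Condition (2b) and Assumption 2 both limit $m$. The following two examples show that neither can be dropped. In each, $y$ is any bounded response with the stated regression function, and $\pi$ satisfies Assumption 1.

**Example 1 (Additive).** Let $r=1$. Put $q_j(z)=\frac12+\frac z4$ for $j\le2K$ and $q_j(z)=\frac12+\frac z8$ otherwise. Let $g^*(\mathbf x)=\frac8{p+2K}\sum_j(x_j-\frac12)$, so that $f(z)=z$. Both assumptions hold for every $m$.

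**Example 2 (An interaction).** Let $z_1,z_2,z_3$ be independent and symmetric on $[-\frac12,\frac12]$. Divide the variables into three equal groups, with $q_j(z)=\frac12+\frac{z_i}4$ in group $i$. Let $f(z)=z_1z_2+z_3$. Obtain $g^*$ from $f$ by replacing $z_i$ with $4(\bar x_i-\frac12)$, where $\bar x_i$ is the average of group $i$. Assumption 1 and condition (1) hold.

**Theorem 6.1.** *Assume (2a) and $p\ge K^8$. For every $B$:*

1. *In Example 1, if $m\ge p/3$, then $\operatorname{Risk}(\hat g_B)\ge c/K$.*
2. *In Example 2, if $m\ge4\log K$, then $\operatorname{Risk}(\hat g_B)\ge c$.*

With $B\ge K$, Theorem 5.1 gives risk of order $1/K^2$ in Example 1 for all $m\le p/K^8$, and in Example 2 for all bounded $m$. Thus, in Example 1, the values of $m$ for which the factor $p/m$ makes the oracle inequality vacuous have a better rate than the values it favors.

## 7 Conclusion

In a factor model, the $1/K$ approximation error of CART is the cost of measuring the factors through $K$ noisy variables. Greedy splitting minimizes this cost among admissible rules, and a forest averages it away.

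The results concern binary predictors and depth-limited trees, and they use the factor structure. We have determined the order of the forest risk but not its constant. Continuous predictors would require an additional argument to show that the greedy thresholds remain informative.

---

# Supplementary material

## A Preliminaries

### A.1 Integration by parts

Suppose that $z$ has a conditional density proportional to $\pi\mathcal L$, where $\mathcal L$ is a product of Bernoulli likelihoods with means $q_j(z)$. Let $\sigma=\varrho+\nabla\log\mathcal L(z)$. The density vanishes on the boundary of $\mathcal Z$. So, under this conditional law,
$$\mathbb E(\operatorname{div}F+F^T\sigma)=0\tag{A.1}$$
for every $C^1$ vector field $F$. The field may depend on the conditioning variables.

Now fix a tree $T$. Given the leaf of $\mathbf x$, the law of $z$ has the above form, with $\sigma=\varrho+\sum_{j\in J}s_j$. Given $z$, the scores of the successive new variables on the path are bounded martingale differences with conditional covariances $a_ja_j^T$.

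For a $C^1$ field $v$, put $\delta=\operatorname{div}v+v^T\sigma$. Applying (A.1) to $(T-f)v$, and using the martingale property, we obtain
$$\mathbb E[(T-f)\delta]=\mathbb E\,v^T\nabla f,\qquad\mathbb E\delta^2=\mathbb E(\operatorname{div}v+v^T\varrho)^2+\mathbb E\sum_{j\in J}(v^Ta_j)^2.\tag{A.2}$$

Finally, let $\zeta'\to\zeta$ in Assumption 2 and use $q_j(1-q_j)\le1/4$. This gives
$$\mathbb E_{\mathcal S}\min_{j\in\mathcal S}(e^Ta_j(\zeta))^2\ge4\kappa|e|^2,\qquad\zeta\in\mathcal Z,\ e\in\mathbb R^r.\tag{A.3}$$

### A.2 From the sample to the population

A *cell* is a subset of $\{0,1\}^p$ obtained by fixing at most $K$ coordinates. For a cell $\mathrm t$, let $\bar q_j=\mathbb E(q_j(z)\mid\mathbf x\in\mathrm t)$ and
$$\Gamma(j,\mathrm t)=\frac{\operatorname{Cov}(f(z),q_j(z)\mid\mathbf x\in\mathrm t)}{\sqrt{\bar q_j(1-\bar q_j)}}.$$
Let $\mathrm t_0\supset\dots\supset\mathrm t_K$ be the nodes of $T_K$ that contain the test point.

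**Lemma A.1.** *Suppose that Assumption 1 and (2a) hold and that $p\ge K^8$. For any $m$, with probability at least $1-CK^{-4}$,*
$$|\hat g(T_K)(\mathbf x)-\mathbb E(f\mid\mathrm t_K)|\le CK^{-2},\qquad\Big|\sqrt{\mathcal{IG}(j,\mathrm t_k)}-|\Gamma(j,\mathrm t_k)|\Big|\le CK^{-2},$$
*for all $k<K$ and all $j$ not used above $\mathrm t_k$.*

*Proof.* There are at most $(2p)^{2K}$ cells. Let $\lambda=3K\log(2p)$, and let $\mathbb P_n$ be the empirical measure of the subsample. By Bernstein's inequality and a union bound, with probability at least $1-4\cdot2^{-K}$,
$$|(\mathbb P_n-\mathbb P)(h\mathbf 1_{\mathrm t})|\le C\big(\sqrt{\mathbb P(\mathrm t)\lambda/n}+\lambda/n\big)$$
for all cells and for $h\in\{1,y\}$. By (2a), the right side is at most $CK^{-2}\mathbb P(\mathrm t)$ whenever $\mathbb P(\mathrm t)\ge\eta K^{-4}2^{-K}$.

The tree has at most $2^K$ leaves, so $\mathbb P(\mathrm t_K)\ge K^{-4}2^{-K}$ except with probability $K^{-4}$. A split on an unused variable gives each daughter at least a fraction $\eta$ of its parent's probability. Thus all the relevant sample means and proportions are within $CK^{-2}$ of their population values. In particular, the output is within $CK^{-2}$ of $\mathbb E(g^*\mid\mathrm t_K)$, and $\sqrt{\mathcal{IG}(j,\mathrm t_k)}$ is within $CK^{-2}$ of
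$$|\operatorname{Cov}(g^*,x_j\mid\mathrm t_k)|\big/\sqrt{\operatorname{Var}(x_j\mid\mathrm t_k)}.$$

Given the tree, $\mathbb E((g^*-f)^2\mid\mathrm t_k)$ is a nonnegative martingale with mean at most $LK^{-8}$. By Doob's inequality, it stays below $K^{-4}$ except with probability $LK^{-4}$. By Cauchy–Schwarz, we may then replace $g^*$ with $f$ at a cost of $K^{-2}$. For unused $j$, conditional independence identifies the resulting ratio with $|\Gamma(j,\mathrm t_k)|$. ∎

A *walk* consists of $z\sim\pi$, a $\sigma$-field $\mathcal F_0$ independent of $z$, and $K$ steps. Step $k$ is as follows.

- Draw a copy $\mathcal S_k$ of $\mathcal S$, independent of $(z,\mathcal F_{k-1})$.
- Choose $j_k\in\mathcal S_k$ as a function of $(\mathcal F_{k-1},\mathcal S_k)$.
- Observe $b_k$, which is Bernoulli with mean $q_{j_k}(z)$ given $(z,\mathcal F_{k-1},\mathcal S_k)$.

Let $\mathcal F_k$ be generated by $\mathcal F_{k-1}$, $\mathcal S_k$ and $b_k$, and write $\mathbb E_k$ for expectation given $\mathcal F_k$. The conditional density of $z$ is proportional to $\pi\mathcal L_k$, where $\mathcal L_k=\prod_{i\le k}q_{j_i}^{b_i}(1-q_{j_i})^{1-b_i}$. Put
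$$\Sigma_k=\nabla\log\mathcal L_k,\qquad\sigma_k=\varrho+\Sigma_k(z),\qquad\hat z_k=\mathbb E_kz,\qquad\hat f_k=\mathbb E_kf(z),\qquad\mathcal E_k=\mathbb E(f-\hat f_k)^2.$$

Define $\Gamma_k(j)$ like $\Gamma(j,\mathrm t)$, with conditioning on $\mathcal F_k$. Since $b_{k+1}$ is binary,
$$\mathcal E_{k+1}=\mathcal E_k-\mathbb E\,\Gamma_k(j_{k+1})^2.\tag{A.4}$$
The walk is *greedy* if, at every step,
$$|\Gamma_k(j_{k+1})|\ge\max_{j\in\mathcal S_{k+1}}|\Gamma_k(j)|-C_0K^{-2},\tag{A.5}$$
where $C_0$ is twice the constant in Lemma A.1.

**Lemma A.2.** *Under Assumption 1 and (2), there is a greedy walk, with the same $z$ as the test point, such that with probability at least $1-CK^{-4}$,*
$$\Sigma_K(z)=\sum_{j\in J}s_j\qquad\text{and}\qquad|\hat g(T_K)(\mathbf x)-\hat f_K|\le CK^{-2}.$$

*Proof.* Let $\mathcal F_0$ contain the data, the subsample and the tie-breaking randomization. The candidate set at the next node on the test path is uniform and independent of $(z,\mathbf x,\mathcal F_0)$ and of the earlier sets.

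Follow the path, taking $b_k=x_{j_k}$, as long as the candidate set contains no used variable and the tree's choice satisfies (A.5). Both conditions can be checked before the next bit is read. From the first failure onwards, choose exact maximizers in (A.5), draw fresh bits given $z$, and draw fresh sets at later steps. This defines a greedy walk.

Before a failure, $\Gamma_k(j)=\Gamma(j,\mathrm t_k)$ and $\hat f_k=\mathbb E(f\mid\mathrm t_k)$. The probability that some candidate set contains a used variable is at most $K^2m/p\le K^{-6}$. Outside this event and the exceptional event of Lemma A.1, there is no failure. ∎

All the predictions are bounded, and $\|g^*-f\|_{L^2}\le CK^{-4}$. Lemma A.2 therefore gives
$$\big\|(\hat g(T_K)-g^*)-(\hat f_K-f)\big\|_{L^2}\le CK^{-2}.\tag{A.6}$$

### A.3 Within-node expansions

Write $X=O_*(k^{-a})$ if $\|X\|_{L^\ell}\le C_\ell k^{-a}$ for every finite $\ell$. Such bounds multiply, by Hölder's inequality, and are preserved by $\mathbb E_k$. Azuma's inequality gives $\sigma_k=O_*(\sqrt k)$.

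**Lemma A.3.** *Under Assumptions 1 and 2, consider any walk and $1\le k\le K$. Let $\Delta=z-\hat z_k$ and $w_k=k\operatorname{Cov}_k(z,f)$. Then $\Delta=O_*(k^{-1/2})$ and $w_k=O_*(1)$. There is an $\mathcal F_k$-measurable symmetric matrix $0\preceq A\preceq(C/k)I$ such that*
$$\Delta=-A\sigma_k+O_*(1/k).\tag{A.7}$$
*Moreover,*
$$k(\hat f_k-f)=w_k^T\sigma_k+O_*(1),\tag{A.8}$$
$$k\operatorname{Var}_k(f)=w_k^T\nabla f(\hat z_k)+O_*(1/k),\qquad\max_j|k\Gamma_k(j)-w_k^Ta_j(\hat z_k)|=O_*(1/k).\tag{A.9}$$

*Proof. Step 1: concentration.* Let $\mathcal T$ be the closure of the set of triples $(\zeta,\zeta',(\zeta-\zeta')/|\zeta-\zeta'|)$ with $\zeta\ne\zeta'$ in $\mathcal Z$. It contains $(\zeta,\zeta,e)$ for every $\zeta\in\mathcal Z$ and every unit vector $e$. The functions
$$\phi_j(\zeta,\zeta',e)=\Big(\int_0^1e^T\nabla q_j(\zeta'+t(\zeta-\zeta'))\,dt\Big)^2$$
are uniformly bounded and uniformly Lipschitz. Assumption 2 gives $\mathbb E_{\mathcal S}\min_{j\in\mathcal S}\phi_j\ge\kappa$ on $\mathcal T$.

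Let $G$ be the event that $\sum_{i\le k}\min_{j\in\mathcal S_i}\phi_j\ge\kappa k/2$ throughout $\mathcal T$. It belongs to $\mathcal F_k$. Hoeffding's inequality on a fixed finite net gives $\mathbb P(G^c)\le Ce^{-ck}$. On $G$, for all $\zeta,\zeta'$,
$$\sum_{i\le k}(q_{j_i}(\zeta)-q_{j_i}(\zeta'))^2\ge\frac{\kappa k}2|\zeta-\zeta'|^2,\qquad H(\zeta):=\sum_{i\le k}a_{j_i}(\zeta)a_{j_i}(\zeta)^T\succeq2\kappa kI.$$

Let $\tilde z$ minimize $\sum_{i\le k}(b_i-q_{j_i}(\zeta))^2$ over $\mathcal Z$, and put $Y(\zeta)=\sum_{i\le k}(b_i-q_{j_i}(z))\nabla q_{j_i}(\zeta)$. Comparing the criterion at $\tilde z$ and at $z$ gives, on $G$,
$$\frac{\kappa k}2|\tilde z-z|^2\le2|\tilde z-z|\sup_{\mathcal Z}|Y|.$$
For $\ell>r$, Morrey's inequality states that $\sup|Y|^\ell\le C_\ell\int_{\mathcal Z}(|Y|^\ell+|\nabla Y|^\ell)$. At each point, $Y$ and $\nabla Y$ are martingales with bounded increments, so $\sup|Y|=O_*(\sqrt k)$.

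It follows that $z-\tilde z=O_*(k^{-1/2})$. The same bound holds for $\Delta=(z-\tilde z)-\mathbb E_k(z-\tilde z)$. Since $f$ is Lipschitz, $w_k=O_*(1)$.

*Step 2: linearization.* Given $z$, the matrix $\nabla\Sigma_k(z)+H(z)$ is a martingale with bounded increments. Also $H(z)-H(\hat z_k)=O_*(\sqrt k)$, and the second derivatives of $\Sigma_k$ are $O(k)$. Taylor's formula gives
$$\Sigma_k(\hat z_k)=\sigma_k+H(\hat z_k)\Delta+O_*(1).$$
Apply $\mathbb E_k$. We have $\mathbb E_k\sigma_k=0$ by (A.1), and $\mathbb E_k\Delta=0$. So the left side is $O_*(1)$, and hence $H(\hat z_k)\Delta=-\sigma_k+O_*(1)$. This proves (A.7), with $A=H(\hat z_k)^{-1}$ on $G$ and $A=0$ on $G^c$.

*Step 3: covariances.* By Taylor's formula and (A.7),
$$f-\hat f_k=-\nabla f(\hat z_k)^TA\sigma_k+O_*(1/k).\tag{A.10}$$
Identity (A.1) gives $\mathbb E_k(\Delta\sigma_k^T)=-I$. Multiplying (A.10) by $k\Delta$ and applying $\mathbb E_k$, we get $w_k=kA\nabla f(\hat z_k)+O_*(k^{-1/2})$. Substitution in (A.10) proves (A.8).

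Identity (A.1) also gives $\mathbb E_k(\sigma_k\Delta_i\Delta_l)=-\mathbb E_k\nabla(\Delta_i\Delta_l)=0$. So (A.10) implies
$$\mathbb E_k[(f-\hat f_k)\Delta_i\Delta_l]=O_*(k^{-2}).$$
Now expand any $h$ with $\|h\|_{C^3}\le L$ to second order about $\hat z_k$. The quadratic term is controlled by the last display, and the remainder by $\mathbb E_k(|f-\hat f_k||\Delta|^3)=O_*(k^{-2})$. Hence
$$k\operatorname{Cov}_k(f,h)=w_k^T\nabla h(\hat z_k)+O_*(1/k),\qquad\mathbb E_kh=h(\hat z_k)+O_*(1/k).$$
The errors are dominated by random variables that do not depend on $h$. Taking $h=f$ and $h=q_j$ proves (A.9). ∎

## B Main results

### B.1 Regularity of the optimal direction

Let $\Phi_0(\zeta,v)=2v^T\nabla f(\zeta)-\Psi(\zeta,v)$. This function need not be differentiable, so we apply the standard exponential smoothing of a maximum. With $\tau=1/(K\log(2m))$ and $\psi_j=(v^Ta_j(\zeta))^2$, set
$$\Phi(\zeta,v)=2v^T\nabla f(\zeta)-\tau\,\mathbb E_{\mathcal S}\log\Big(\frac1m\sum_{j\in\mathcal S}e^{\psi_j/\tau}\Big).$$
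Then $\Phi$ is $C^2$ and $\Phi_0\le\Phi\le\Phi_0+1/K$. The constants below do not depend on $\tau$.

**Lemma B.1.** *The function $\Phi(\zeta,\cdot)$ has a unique maximizer $u(\zeta)$. Let $W(\zeta)=\Phi(\zeta,u(\zeta))$. Then $u$ is $C^1$, $W$ is $C^2$, and*
$$|u|+|\nabla W|\le C,\qquad\nabla^2W\preceq C_1I,\qquad\mathbb E\operatorname{tr}(C_1I-\nabla^2W(z))\le C,\qquad\mathbb E|\nabla u(z)|^2\le C$$
*for a constant $C_1$. Moreover, for all $\zeta,\zeta'\in\mathcal Z$ and $v\in\mathbb R^r$,*
$$\Phi(\zeta',v)\le W(\zeta)+\nabla W(\zeta)^T(\zeta'-\zeta)-\kappa|v-u(\zeta)|^2+C(1+|v|^2)|\zeta'-\zeta|^2.\tag{B.1}$$

*Proof.* Let primes denote derivatives in a direction $(h,e)$ of the variables $(\zeta,v)$. For $l=v^Ta_j(\zeta)$, we have $l'=e^Ta_j+O(|v||h|)$ and $l''=O(|v||h|^2+|h||e|)$. Therefore
$$\psi_j''=2(l')^2+2ll''\ge(e^Ta_j)^2-C|v|^2|h|^2-C|v||h||e|.$$
The second derivative of the smoothed maximum is a weighted average of the $\psi_j''$, $j\in\mathcal S$, plus a nonnegative variance term. By (A.3) and Young's inequality,
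$$\Phi''\le-2\kappa|e|^2+C(1+|v|^2)|h|^2.\tag{B.2}$$

Thus $\Phi$ is strongly concave in $v$, and $u$ is $C^1$ by the implicit function theorem. The smoothed maximum is at least the minimum, so
$$0=\Phi(\zeta,0)\le\Phi(\zeta,u)\le2|u||\nabla f|-4\kappa|u|^2.$$
Hence $u$ is bounded. The function $\nabla W=\nabla_\zeta\Phi(\zeta,u(\zeta))$ is $C^1$. It is bounded because first derivatives of the smoothed maximum are weighted averages of those of the $\psi_j$.

The gradient of $\Phi$ at $(\zeta,u(\zeta))$ is $(\nabla W(\zeta),0)$, so Taylor's formula and (B.2) give (B.1).

Differentiating the identity $\nabla_v\Phi(\zeta,u(\zeta))=0$ shows that $h^T\nabla^2Wh$ equals $\Phi''$ in the direction $(h,(\nabla u)h)$. So (B.2) gives
$$h^T\nabla^2Wh\le C_1|h|^2-2\kappa|(\nabla u)h|^2.$$
Take traces and apply (A.1) under the prior:
$$2\kappa\,\mathbb E|\nabla u|^2\le\mathbb E\operatorname{tr}(C_1I-\nabla^2W)=C_1r+\mathbb E\,\varrho^T\nabla W\le C.\qquad∎$$

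The comparison between $\Phi$ and $\Phi_0$ also gives
$$\mathbb EW(z)\le\Lambda_m+1/K,\qquad\mathbb E\Phi_0(z,u(z))\ge\Lambda_m-1/K.\tag{B.3}$$

### B.2 Impurity gain

**Lemma B.2.** *For a greedy walk and $1\le k<K$,*
$$(k+1)^2\mathcal E_{k+1}-k^2\mathcal E_k\le\Lambda_m-\kappa\,\mathbb E|w_k-u(z)|^2+C/k.$$

*Proof.* By (A.5), (A.9) and the independence of $\mathcal S_{k+1}$ from $\mathcal F_k$,
$$k^2\,\mathbb E\Gamma_k(j_{k+1})^2\ge\mathbb E\Psi(\hat z_k,w_k)-C/k,\qquad(2k+1)\mathcal E_k\le2\,\mathbb E\,w_k^T\nabla f(\hat z_k)+C/k.$$
By (A.4), the left side of the claim is therefore at most $\mathbb E\Phi(\hat z_k,w_k)+C/k$. Apply (B.1) with $\zeta=z$, $\zeta'=\hat z_k$ and $v=w_k$. In view of (B.3) and Lemma A.3, it remains to show that
$$\mathbb E\,\nabla W(z)^T(\hat z_k-z)\le C/k.$$

Use (A.7), and then (A.1) with $F=A\nabla W$:
$$\mathbb E\,\nabla W^T(\hat z_k-z)=\mathbb E\,\nabla W^TA\sigma_k+O(1/k)=-\mathbb E\operatorname{tr}(A\nabla^2W)+O(1/k).$$
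Both $A$ and $C_1I-\nabla^2W$ are positive semidefinite, so
$$-\operatorname{tr}(A\nabla^2W)\le\operatorname{tr}\big(A(C_1I-\nabla^2W)\big)\le\frac Ck\operatorname{tr}(C_1I-\nabla^2W).$$
By Lemma B.1, the right side has mean at most $C/k$. ∎

### B.3 The risk of a tree

*Proof of Theorem 4.1.* By (A.3), $4\kappa|v|^2\le\Psi(z,v)\le C|v|^2$. Hence $V_m\asymp|\nabla f|^2$ and $c\le\Lambda_m\le C$.

Summing Lemma B.2 gives $K^2\mathcal E_K\le K\Lambda_m+C\log K$. The upper bound follows from (A.6).

For an admissible tree $T$, apply (A.2) with $v=u$ and average over the construction of $T$. Each candidate set on the test path is independent of $z$, so
$$\mathbb E\sum_{j\in J}(u^Ta_j)^2\le K\,\mathbb E\Psi(z,u).$$
Lemma B.1 gives $\mathbb E(\operatorname{div}u+u^T\varrho)^2\le C$. Expanding $\mathbb E(T-f-\delta/K)^2\ge0$ and using (B.3), we find
$$\mathbb E(T-f)^2\ge\frac{\mathbb E\Phi_0(z,u)}K-\frac C{K^2}\ge\frac{\Lambda_m}K-\frac{C+1}{K^2}.$$
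Since $\|f-g^*\|_{L^2}\le CK^{-4}$, the triangle inequality completes the proof. ∎

*Proof of Proposition 4.2.* Let $\nu(t)=(\mathbb E_{\mathcal S}\max_{j\in\mathcal S}t_j^2)^{1/2}$. This is a norm on $\mathbb R^p$; let $\nu^*$ be its dual. By homogeneity and the Hahn–Banach theorem,
$$V_m^{1/2}=\max\{v^T\nabla f:\nu((v^Ta_j)_j)\le1\}=\min\Big\{\nu^*(\beta):\sum_j\beta_ja_j=\nabla f\Big\}.$$
Since $\nu(t)^2\le\min\{\|t\|_\infty^2,(m/p)\|t\|_2^2\}$, we have $\nu^*(\beta)^2\ge\max\{\|\beta\|_1^2,(p/m)\|\beta\|_2^2\}$. In the other direction,
$$\beta^Tt=\frac pm\,\mathbb E\sum_{j\in\mathcal S}\beta_jt_j\le\frac pm\Big(\mathbb E\Big(\sum_{j\in\mathcal S}|\beta_j|\Big)^2\Big)^{1/2}\nu(t)\le\Big(\|\beta\|_1^2+\frac pm\|\beta\|_2^2\Big)^{1/2}\nu(t).\qquad∎$$

*Proof of Theorem 4.3.* A leaf that fixes $d$ distinct variables has probability at most $(1-\eta)^d$. Thus $\mathbb P(|J|\ge d)\le M(1-\eta)^d$, and $\mathbb E|J|\le C\log(2M)$. Take $v=\nabla f$ in (A.2). Cauchy–Schwarz gives
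$$L^{-2}\le C\log(2M)\,\mathbb E(T-f)^2.$$
Finally, $\mathbb E(T-g^*)^2\ge\frac12\mathbb E(T-f)^2-L/p$. ∎

### B.4 The linear representation

*Proof of Theorem 4.4.* Consider the greedy walk of Lemma A.2. Let $\delta_k=\operatorname{div}u+u^T\sigma_k$, and define the deficit
$$D_k=\mathbb E\big(k(\hat f_k-f)-\delta_k\big)^2.$$
The calculation behind (A.2) applies to walks and gives
$$D_k=k^2\mathcal E_k-2k\,\mathbb E\,u^T\nabla f+\mathbb E\delta_0^2+\sum_{i\le k}\mathbb E(u^Ta_{j_i})^2.$$
Since $\mathbb E(u^Ta_{j_{k+1}})^2\le\mathbb E\Psi(z,u)$, Lemma B.2 and (B.3) yield
$$D_{k+1}-D_k\le-\kappa\,\mathbb E|w_k-u|^2+C/k.\tag{B.4}$$

We next bound $D_k$ in terms of $\mathbb E|w_k-u|^2$. By (A.8),
$$k(\hat f_k-f)-\delta_k=(w_k-u)^T\Sigma_k-\operatorname{div}u+O_*(1).$$
Let $\phi$ be a coordinate of $w_k-u(z)$. Apply (A.1) to the field $\phi^2\Sigma_k$, and use $|\operatorname{div}\Sigma_k|\le Ck$:
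$$\begin{aligned}\mathbb E\phi^2|\Sigma_k|^2&=-\mathbb E\phi^2\operatorname{div}\Sigma_k-\mathbb E\,\phi\,\Sigma_k^T(2\nabla\phi+\phi\varrho)\\&\le Ck\,\mathbb E\phi^2+\tfrac12\mathbb E\phi^2|\Sigma_k|^2+\tfrac12\mathbb E|2\nabla\phi+\phi\varrho|^2.\end{aligned}$$
The last expectation is bounded, because $|\nabla\phi|\le|\nabla u|$ and $\phi\varrho=O_*(1)$. Absorb the middle term and sum over the coordinates. This gives
$$D_k\le Ck\,\mathbb E|w_k-u|^2+C.\tag{B.5}$$

Together, (B.4) and (B.5) give $D_{k+1}\le(1-c/k)D_k+C/k$, where we may take $c\le1$. Since $D_1$ is bounded, induction gives $D_K\le\max\{D_1,C/c\}$. As $\mathbb E\delta_0^2\le C$, we conclude that
$$\mathbb E\big(\hat f_K-f-K^{-1}u^T\Sigma_K\big)^2\le C/K^2.$$

Both $K^{-1}u^T\Sigma_K$ and $K^{-1}\sum_{j\in J}u^Ts_j$ are bounded. By Lemma A.2, they agree except with probability $CK^{-4}$. Now apply (A.6). ∎

## C Random forests

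*Proof of Theorem 5.1.* Let $\hat g_\infty=\mathbb E_\Theta\hat g(T_K)$. The trees are independent and identically distributed given $(\mathcal D,\mathbf x)$, so
$$\operatorname{Risk}(\hat g_B)=\frac1B\operatorname{Risk}(\hat g(T_K))+\Big(1-\frac1B\Big)\operatorname{Risk}(\hat g_\infty).$$
By Theorem 4.1, it suffices to prove that $\operatorname{Risk}(\hat g_\infty)\asymp K^{-2}$.

For the upper bound, let $U=\sum_{j\in J}u^Ts_j$. Let $U'$ and $J'$ be the corresponding quantities for an independent copy of $\Theta$. By Theorem 4.4 and Jensen's inequality,
$$\operatorname{Risk}(\hat g_\infty)\le\frac2{K^2}\mathbb E(\mathbb E_\Theta U)^2+2\,\mathbb ER^2\le\frac2{K^2}\mathbb E(UU')+\frac C{K^2}.$$

Condition on $z$, on both trees, and on the leaf of $\mathbf x$ in the first tree. This determines $U$ and $J$. The variables outside $J$ are still independent Bernoulli variables with means $q_j(z)$. Reading them in order along the second path shows that $\sum_{j\in J'\setminus J}u^Ts_j$ has conditional mean zero. Hence
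$$\mathbb E(UU')\le CK\,\mathbb E|J\cap J'|.$$
Each of the $K$ candidate sets on the second path meets $J$ with probability at most $Km/p$. So $\mathbb E(UU')\le CK^3m/p\le C$, which proves the upper bound.

For the lower bound, use (A.6) and $\mathbb E[(f-\hat f_K)f]=\mathcal E_K$:
$$\mathbb E[(g^*-\hat g_\infty)f]=\mathbb E[(g^*-\hat g(T_K))f]=\mathcal E_K+O(K^{-2}).$$
Theorem 4.1 and (A.6) give $\mathcal E_K\ge c/K$. Since $f$ is bounded, Cauchy–Schwarz gives $\operatorname{Risk}(\hat g_\infty)\ge c/K^2$. ∎

*Proof of Proposition 5.3.* Each tree $T$ is an orthogonal projection of $g^*$. By Theorem 4.3,
$$\mathbb E[(g^*-T)g^*]=\mathbb E(g^*-T)^2\ge c/\log(2M).$$
Average over the trees and apply Cauchy–Schwarz. ∎

## D Large values of mtry

*Proof of Theorem 6.1.* Fix a factor $z_i$, and let $v_k=\operatorname{Var}(z_i\mid\mathrm t_k)$ along the test path. By (A.1) and Cauchy–Schwarz, $1/v_k\le\mathbb E(|\sigma|^2\mid\mathrm t_k)$, where $\sigma$ is the conditional score in $\mathrm t_k$. By Azuma's inequality, the right side has $L^\ell$ norm at most $C_\ell K$ for every $\ell$. Markov's inequality and a union bound then give
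$$\min_{k<K}v_k\ge K^{-3/2}$$
except with probability $CK^{-4}$. We work on this event and on the event of Lemma A.1. Variables that have already been used have gain zero.

*Example 1.* An unused variable with $j\le2K$ has $|\Gamma(j,\mathrm t_k)|\ge v_k/2$. An unused variable with $j>2K$ has $\bar q_j\in[3/8,5/8]$, and so $|\Gamma(j,\mathrm t_k)|\le v_k/\sqrt{15}$. The gap is at least $cK^{-3/2}$, which dominates the errors in Lemma A.1. The tree therefore chooses an unused variable with $j\le2K$ whenever one is offered.

At least $K$ such variables remain at each step. The candidate set misses all of them with probability at most $(1-m/p)^K\le(2/3)^K$. Thus $J\subset\{1,\dots,2K\}$ except with probability $CK^{-4}$.

Replace each tree's output with zero when this inclusion fails. By Jensen's inequality, the forest changes by $O(K^{-2})$ in $L^2$. Given the trees, the modified forest is a function of $x_1,\dots,x_{2K}$, and hence is itself a tree with at most $4^K$ leaves. By Theorem 4.3, its risk is at least $c/K$. The triangle inequality proves the first claim.

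*Example 2.* Take $i=3$. Suppose that the path has so far used only group 3. Then $z_1$ and $z_2$ retain their independent symmetric laws, so $\Gamma(j,\mathrm t_k)=0$ in groups 1 and 2. Unused variables in group 3 have $\Gamma(j,\mathrm t_k)\ge v_k/2$. So the tree chooses one of these whenever one is offered.

They make up at least a quarter of all variables. The probability that some step offers none is at most $K(3/4)^m$, which tends to zero because $4\log(4/3)>1$. As before, the forest is within $o(1)$ in $L^2$ of a function of the group 3 variables alone. Any such function has mean squared distance at least $\operatorname{Var}(z_1z_2)>0$ from $f$. Since $\|f-g^*\|_{L^2}=o(1)$, the second claim follows. ∎

## References

*Adaptive measurement via posterior variance minimization* (2025). arXiv:2502.06076.

Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

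Breiman, L. (2001). Random forests. *Machine Learning* 45.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Chang, H.-H. and Ying, Z. (2009). Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. *Annals of Statistics* 37.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119. arXiv:2104.13881.

Kujala, J. V. (2016). Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. *Bernoulli* 22.

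Li, X. and Zhao, H. (2024). Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602.

Mei, T., Fan, Y. and Lv, J. (2024). Exogenous randomness empowering random forests. arXiv:2411.07554.

Mei, T., Fan, Y., Leng, M. and Lv, J. (2026). CART random forests as sequential allocation over random opportunity sets: a stochastic-control theory of ensemble risk. arXiv:2605.26675.

Mentch, L. and Zhou, S. (2020). Randomization as regularization: a degrees of freedom explanation for random forest success. *Journal of Machine Learning Research* 21.

Mourtada, J., Gaïffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics* 48.

Revelas, C., Boldea, O. and Werker, B. J. M. (2025). When do random forests work? arXiv:2504.12860.

Sagnol, G. and Pauwels, E. (2019). An unexpected connection between Bayes A-optimal designs and the group lasso. *Statistical Papers* 60.

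Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics* 43.

Syrgkanis, V. and Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. *Conference on Learning Theory*.

Yan, D., Lewis, C. and Stocking, M. (2004). Adaptive testing with regression trees in the presence of multidimensionality. *Journal of Educational and Behavioral Statistics* 29.
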